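# The price of convexity in minimax tests for the structure of anisotropic functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test whether a Sobol component in $m\ge2$ variables vanishes, in the Gaussian white noise model with $L_2$ separation. Aston, Autin, Claeskens, Freyermuth and Pouet found the separation rate over the union of all anisotropic Besov balls with effective smoothness $\gamma$, and stated that this union can be replaced by a larger truncation ball. We determine how far the alternative can be enlarged. A variational formula gives the rate for every class described by monotone conditions on the hyperbolic block energies that treat blocks of equal size alike. It shows that the truncation ball costs a power of a logarithm. We then prove that some convex class contains the union and keeps its rate if and only if $\gamma\le1/4$. When the axes of anisotropy are unknown, the loss for $\gamma>1/4$ becomes polynomial. In that range we find the exact order of the rate over the convex hull of periodic anisotropic Nikolskii balls with arbitrary orthonormal axes.

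*Keywords:* Adaptation; Anisotropy; Convex hull; Hyperbolic wavelets; Maxiset; Minimax lower bound; Sobol decomposition.

## 1. Introduction

A function of several variables is easier to estimate and to interpret when some of its interactions vanish. Additivity, a small atomic dimension and the absence of a variable all say that certain components of the Sobol decomposition are zero. How small a component can be detected depends on its smoothness, which often varies with the direction and is seldom known.

Aston et al. [1] considered a component in $m\ge2$ variables, with directional smoothness $s_1,\dots,s_m$, observed at noise level $\varepsilon$. With $\gamma^{-1}=\sum_us_u^{-1}$, they obtained the separation rates
$$r_\varepsilon=\varepsilon^{\frac{4\gamma}{1+4\gamma}}\qquad\text{and}\qquad\rho_\varepsilon=(\varepsilon^4\log\log\varepsilon^{-1})^{\frac{\gamma}{1+4\gamma}}.$$
The first applies when all the $s_u$ are known and the second when only $\gamma$ is. In the second case the alternative is a union of Besov balls. This union is not convex, since it need not contain the average of two textures with different anisotropies. Remark 4.2 of [1] states that it can be replaced by the truncation ball, which is a ball of a larger normed space.

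We show that this replacement changes the rate. For $\gamma>1/4$, so does every replacement by a ball of a normed space. For $\gamma\le1/4$, the convex hull of the union keeps the rate. The same threshold appears when the directions of smoothness need not be the coordinate axes, and there it governs the exponent of $\varepsilon$. The table lists the main cases, with $\Lambda=\log\varepsilon^{-1}$. Its first line is from [1], and its last two lines concern the periodic classes of Section 5.

| Alternative | Separation rate |
|---|---|
| Union, coordinate axes | $\rho_\varepsilon$ |
| Its convex hull, $\gamma\le1/4$ | $\rho_\varepsilon$ |
| Its convex hull, $\gamma>1/4$ | $r_\varepsilon\Lambda^{(m-1)(4\gamma-1)/(4+16\gamma)}$ |
| Truncation ball | $r_\varepsilon\Lambda^{(m-1)(1+2\gamma)/(2+8\gamma)}$ |
| Union, arbitrary axes (also its convex hull if $\gamma<1/4$) | $r_\varepsilon\Lambda^{\gamma/(1+4\gamma)}$ |
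| Its convex hull, $\gamma>1/4$ | $\varepsilon^{(4\gamma+m-1)/(4\gamma+2m-1)}$ |

Ingster and Stepanova [10,11] and Ingster et al. [9] studied detection over tensor-product and anisotropic ellipsoids, within the general theory of Ingster and Suslina [12]. Autin et al. [2] and Ermakov [6] described maxisets of particular tests, whereas our lower bounds apply to all tests. Serdyukova [18] studied the price of an unknown orientation in pointwise estimation. To our knowledge, neither the variational formula nor the rates over the convex hulls have appeared before.

Several ingredients of the proofs are borrowed. Thresholds that grow with the distance from a cut-off level come from Lepski and Spokoiny [16]. The special role of $\sqrt K$ active coordinates among $K$ is familiar from Baraud [3] and Collier et al. [5]. Gayraud and Ingster [7] and Kotekal and Gao [14] detected sparse groups of coefficients in additive models, and the latter used thresholded chi-square statistics much like ours. Those groups are disjoint. With unknown axes, ours form an overlapping continuum. We handle them by a duality argument of the kind used in greedy approximation [4], together with frequency tubes like those of $\alpha$-molecules [8].

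Section 2 defines the classes and Section 3 the testing problem. Section 4 treats anisotropy along the coordinate axes and Section 5 treats unknown axes. Section 6 is a short discussion. All proofs are in the appendix.

## 2. Hyperbolic wavelets and smoothness classes

Fix an orientation $\underline i\in\{0,1\}^d$ with $m=|\underline i|\ge2$. The Sobol component $f_{\underline i}$ of $f\in L_2([0,1)^d)$ depends on $m$ variables and integrates to zero in each of them. Let $\mathbb H\subset L_2([0,1)^m)$ be the space of such functions.

Products of periodized wavelets form an orthonormal basis of $\mathbb H$. They are grouped into *blocks* indexed by $j\in\mathbb N^m$, and block $j$ has $2^{|j|}$ elements, where $|j|=\sum_uj_u$. Let $b_j(g)$ be the Euclidean norm of the coefficients of $g$ in block $j$. The blocks with $|j|=J$ form *layer* $J$. The number of blocks in this layer and the number of coefficients up to it are
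$$K_J=\binom{J+m-1}{m-1},\qquad N_J=\sum_{l\le J}K_l2^l\in[K_J2^J,\;2K_J2^J].$$

**Definition 2.1.** For $\gamma>0$, let $\Sigma_\gamma=\{s\in(0,\infty)^m:\sum_us_u^{-1}=\gamma^{-1}\}$ and
$$B^s=\{g\in\mathbb H:b_j(g)\le2^{-\max_uj_us_u}\text{ for all }j\},\qquad U_\gamma=\bigcup_{s\in\Sigma_\gamma}B^s.$$
For $0<q\le\infty$, let
$$A_\gamma^q=\{g\in\mathbb H:\|(2^{\gamma|j|}b_j(g))_j\|_{\ell_q}\le1\}.$$

The class $U_\gamma$ is the union considered in [1], and $A_\gamma^\infty$ is its truncation ball. The sets $A_\gamma^q$ are the sequence-space Besov balls of dominating mixed smoothness.

**Definition 2.2.** For $0<q\le1$, the *$q$-convex hull* $\mathrm{co}_q\mathcal F$ consists of the finite sums $\sum_n\lambda_ng_n$ with $g_n\in\mathcal F$, $\lambda_n\ge0$ and $\sum_n\lambda_n^q\le1$.

All our classes contain zero, so $\mathrm{co}_1\mathcal F$ is the usual convex hull. The critical value of $q$ will be
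$$q_*=\frac2{1+4\gamma}.$$

## 3. Model and separation rates

We observe $dY_\varepsilon(x)=f(x)\,dx+\varepsilon\,dW(x)$ on $[0,1)^d$, where $W$ is a Brownian sheet. For a nonempty class $\mathcal F\subset\mathbb H$, we test
$$\mathcal H_0:f_{\underline i}=0\qquad\text{against}\qquad\mathcal H_a:f_{\underline i}\in\mathcal F,\ \|f_{\underline i}\|_2\ge r.$$

**Definition 3.1.** Fix $\alpha\in(0,1/2)$. The *separation radius* $r^*_\varepsilon(\mathcal F)$ is the infimum of the $r>0$ for which some test has maximal type I and type II errors summing to at most $\alpha$.

Unit balls suffice, because $r_\varepsilon^*(R\mathcal F)=R\,r^*_{\varepsilon/R}(\mathcal F)$. Taking the $L_2$ closure of $\mathcal F$ does not change the radius, because error probabilities are continuous in $f$. Unless stated otherwise, $\lesssim$ and $\asymp$ refer to all small $\varepsilon$, with constants depending only on $\alpha$, $m$ and the parameters of the class.

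**Remark 3.1.** Our tests use only the observations in $\mathbb H$, and our lower bounds set all other components to zero. The results therefore hold under any constraint on the other components that allows them to vanish, including the constraints in [1]. The lower bounds also apply to testing that the atomic dimension is below $m$, or that one of the $m$ variables is absent.

## 4. Anisotropy along the coordinate axes

### 4.1. Symmetric classes

Blocks in one layer differ only in their aspect ratio. A class that favours no anisotropy should treat them alike.

**Definition 4.1.** A class $\mathcal F\subset\mathbb H$ is *symmetric* if it has the following property. Whenever $g\in\mathcal F$, $g'\in\mathbb H$, and $b_j(g')\le b_{\sigma(j)}(g)$ for all $j$ and some bijection $\sigma$ of $\mathbb N^m$ preserving each layer, we have $g'\in\mathcal F$.

No convexity is required. For $J\ge0$, put
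$$\Psi_J(g)=\sum_{|j|>J}\min\Big\{b_j(g)^2,\ \varepsilon^2\sqrt{2^{|j|}(|j|-J)}\Big\},\qquad\Psi_J(\mathcal F)=\sup_{g\in\mathcal F}\Psi_J(g).$$
These quantities depend on $\varepsilon$ and are nonincreasing in $J$.

**Theorem 4.1.** *For every symmetric class $\mathcal F$ and every $\varepsilon>0$,*
$$r_\varepsilon^*(\mathcal F)^2+\varepsilon^2\asymp\inf_{J\ge0}\big\{\varepsilon^2\sqrt{N_J}+\Psi_J(\mathcal F)\big\},$$
*with constants depending only on $\alpha$ and $m$. The upper bound also holds without symmetry.*

The formula identifies the largest symmetric alternatives for any prescribed rate $\varrho_\varepsilon\ge\varepsilon$, $0<\varepsilon<\varepsilon_0$. For $R\ge1$, let $J(R,\varepsilon)$ be the largest $J$ with $\varepsilon^2\sqrt{N_J}\le R^2\varrho_\varepsilon^2$. Define the symmetric class
$$\mathcal W(R)=\{g\in\mathbb H:\Psi_{J(R,\varepsilon)}(g)\le R^2\varrho_\varepsilon^2\text{ for all }\varepsilon<\varepsilon_0\}.$$

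**Corollary 4.1 (Maxiset).** *A symmetric class $\mathcal F$ satisfies $\sup_{\varepsilon<\varepsilon_0}r_\varepsilon^*(\mathcal F)/\varrho_\varepsilon<\infty$ if and only if $\mathcal F\subset\mathcal W(R)$ for some $R$.*

**Corollary 4.2 (Mixed smoothness).** *For every $\gamma>0$,*
$$r^*_\varepsilon(A_\gamma^q)\asymp\begin{cases}\rho_\varepsilon,&0<q\le q_*,\\[2pt] r_\varepsilon\,\Lambda^{\frac{m-1}4\left(1-\frac{q_*}q\right)},&q_*<q\le2,\\[2pt] r_\varepsilon\,\Lambda^{\frac{m-1}4\left(1+\frac{q_*}2-\frac{2q_*}q\right)},&2\le q\le\infty.\end{cases}$$

**Remark 4.1.** The case $q=\infty$ shows that no test attains $\rho_\varepsilon$ over the truncation ball. Thus Remark 4.2 of [1] fails as a statement about the separation rate. The case $q=2$ is a tensor-product ellipsoid of the kind studied in [9,10], and the range $q\ge2$ is within reach of the classical theory [12]. For $q<2$, the least favourable signals occupy few blocks, at unknown positions.

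### 4.2. Convex classes

**Theorem 4.2.** *Let $\gamma>0$ and $0<q\le1$. Then*
$$r_\varepsilon^*(\mathrm{co}_qU_\gamma)\asymp\begin{cases}\rho_\varepsilon,&q\le q_*,\\[2pt] r_\varepsilon\,\Lambda^{\frac{m-1}4\left(1-\frac{q_*}q\right)},&q>q_*.\end{cases}$$
*In particular, there is a convex class $\mathcal F\supset U_\gamma$ with $r^*_\varepsilon(\mathcal F)\lesssim\rho_\varepsilon$ if and only if $\gamma\le1/4$.*

The last assertion covers all convex classes, whether or not they are symmetric.

**Remark 4.2.** The threshold has a simple interpretation. A Besov ball of radius $\lambda$ can hide energy of order $\lambda^{q_*}r_\varepsilon^2$. When a few textures with unknown anisotropies are superposed, these hidden energies add. The relevant quantity is therefore $\sum_n\lambda_n^{q_*}$, and convex weights keep it bounded exactly when $q_*\ge1$.

## 5. Anisotropy along unknown axes

The Sobol decomposition is tied to the coordinates, but the directions of smoothness need not be. For this setting we use the real Fourier basis of $\mathbb H$,
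$$\cos(2\pi\xi\cdot x)+\sin(2\pi\xi\cdot x),\qquad\xi\in\mathbb Z_*^m=(\mathbb Z\setminus\{0\})^m,$$
and denote the coefficients of $g$ by $\theta_\xi$.

**Definition 5.1.** Let $s\in\Sigma_\gamma$ and let $V=(v_1,\dots,v_m)$ be an orthonormal frame. For $l\in\mathbb N$, the *box of level $l$* is
$$Q_l(s,V)=\{\xi\in\mathbb R^m:|\xi\cdot v_u|\le2^{l\gamma/s_u}\text{ for all }u\}.$$
It has volume $2^{m+l}$. The *Nikolskii ball with axes $V$* is
$$\mathcal N^{s,V}=\Big\{g\in\mathbb H:\|g\|_2\le1,\ \sum_{\xi\notin Q_l(s,V)}\theta_\xi^2\le2^{-2\gamma l}\text{ for all }l\in\mathbb N\Big\}.$$

This is the usual approximation form of periodic $L_2$ smoothness $s_u$ in direction $v_u$. See [17] for the relation between classical and hyperbolic anisotropic spaces. We consider two kinds of union, each with an index $\kappa\in(0,m-1]$.

* **Known smoothness.** For $s\in\Sigma_\gamma$ with $s_1\le\dots\le s_m$ and $s_1<s_m$, let $\mathcal R^s=\bigcup_V\mathcal N^{s,V}$ and $\kappa=m\gamma/s_1-1$.
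* **Unknown smoothness.** For $0\le\eta<1$, let $\mathcal R_{\gamma,\eta}$ be the union of the $\mathcal N^{s,V}$ over all $V$ and all $s\in\Sigma_\gamma$ with $\min_us_u\ge\eta\max_us_u$. Let $\kappa=m/(1+(m-1)\eta)-1$. When $\eta=0$, only $\gamma$ is known.

**Theorem 5.1.** *Let $\mathcal R$ be $\mathcal R^s$ or $\mathcal R_{\gamma,\eta}$, and let $0<q\le1$.*

*(i) We have $r_\varepsilon^*(\mathcal R)\asymp(\varepsilon^4\Lambda)^{\gamma/(1+4\gamma)}$. The same rate holds for $\mathrm{co}_q\mathcal R$ if $q\le q_*$ and $(q,\gamma)\ne(1,1/4)$.*

*(ii) If $q>q_*$, then*
$$r_\varepsilon^*(\mathrm{co}_q\mathcal R)\asymp\varepsilon^{1-q\vartheta}\Lambda_0^{(2-q)\vartheta/4},\qquad\vartheta=\frac{1+\kappa}{q(1+4\gamma)+2\kappa}.$$
*Here $\Lambda_0=\Lambda$ if $\mathcal R=\mathcal R^s$ with $s_2<s_m$, and $\Lambda_0=1$ otherwise.*

*(iii) If $\gamma=1/4$, then $\varepsilon^{1/2}\Lambda^{1/8}\lesssim r_\varepsilon^*(\mathrm{co}_1\mathcal R)\lesssim\varepsilon^{1/2}\Lambda^{5/8}$.*

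Not knowing the axes thus costs only a logarithm. For $\gamma>1/4$, taking the convex hull lowers the exponent of $\varepsilon$ to
$$\frac{4\gamma+\kappa}{4\gamma+1+2\kappa}<\frac{4\gamma}{4\gamma+1}.$$
For example, if $m=2$ and $s=(1,3)$, the exponent is $3/4$ for the union and $7/10$ for its convex hull.

**Remark 5.1.** The logarithm in (ii) has a geometric origin. If $s_2=s_m$, the boxes are tubes, and the number of essentially different tubes is comparable to the number needed to cover a frequency shell. If $s_2<s_m$, there are polynomially more boxes than a covering needs. The lower bound uses this surplus to hide a stronger signal in each box.

## 6. Discussion

The rate $\rho_\varepsilon$ of [1] extends to the $q$-convex hull of the union exactly when $q\le2/(1+4\gamma)$. Corollary 4.1 describes all the symmetric classes to which it extends. For $\gamma>1/4$, an analysis that first embeds all anisotropies in one normed space must lose a power of a logarithm. If the axes are unknown as well, it must lose a power of $\varepsilon$.

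One case of Theorem 5.1 is not sharp. At $(q,\gamma)=(1,1/4)$ we determine the exponent of $\varepsilon$ but not that of the logarithm. Our tests depend on the parameters of the class, and we have not sought exact constants or efficient implementations.

## Appendix A

We work in the sequence model $y_\xi=\theta_\xi+\varepsilon z_\xi$, with independent standard Gaussian $z_\xi$, and identify functions with their coefficients. The restriction of $\theta$ to a set $S$ is written $\theta_S$. The constants $c$ and $C$ may change from line to line.

### A.1. Two general bounds

A *packing* is a finite family of pairwise disjoint, finite, nonempty index sets. Its *size* is the cardinality of their union.

**Proposition A.1.** *Let $S_0$ have at most $N$ elements, where $N\ge1$. Let $(\mathcal P_\nu)$ be countably many packings, of sizes $M_\nu$. Suppose that $\pi_\nu>0$ and $x_\nu\ge1$ satisfy*
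$$\sum_\nu\pi_\nu\le1,\qquad M_\nu e^{-x_\nu}\le\pi_\nu^3N.$$
*There is a test with type I error at most $\alpha/2$ that has the following property. If its type II error at $\theta$ exceeds $\alpha/2$, then there is a set $G\supset S_0$ such that*

* *$\|\theta_G\|^2\le C\varepsilon^2\sqrt N$;*
* *each $S\in\mathcal P_\nu$ either lies in $G$ or satisfies $\|\theta_S\|^2\le C\varepsilon^2(\sqrt{|S|x_\nu}+x_\nu)$.*

*The constant $C$ depends only on $\alpha$.*

**Proof.** By scaling, take $\varepsilon=1$. Put $W_S=\|y_S\|^2-|S|$, which has mean $\|\theta_S\|^2$ and variance $2|S|+4\|\theta_S\|^2$. For $S\in\mathcal P_\nu$, let
$$\tau_S=2\sqrt{|S|x_\nu}+2x_\nu,\qquad X_S=(W_S-\tau_S)_+,\qquad T_\nu=\sum_{S\in\mathcal P_\nu}(X_S-\mathbb E_0X_S).$$
Lemma 1 of Laurent and Massart [15] states that $\mathbb P_0(W_S\ge2\sqrt{|S|x}+2x)\le e^{-x}$ for $x>0$. It follows that $\mathbb P_0(X_S\ge2\sqrt{|S|x}+2x)\le e^{-x_\nu-x}$. Integration gives $\mathbb E_0X_S^2\le24|S|e^{-x_\nu}$, so $\mathrm{Var}_0T_\nu\le24\pi_\nu^3N$.

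Set $c_1=\sqrt{96/\alpha}$. Reject if $W_{S_0}>c_1\sqrt N$, or if $T_\nu>c_1\pi_\nu\sqrt N$ for some $\nu$. By Chebyshev's inequality, the type I error is at most $26/c_1^2<\alpha/2$.

Fix $\theta$ and $\nu$. Call $S\in\mathcal P_\nu$ *heavy* if $\|\theta_S\|^2\ge c_2\tau_S$, where $c_2$ is large. Let $e_\nu$ be the sum of $\|\theta_S\|^2$ over the heavy sets, and suppose that $e_\nu>4c_1\pi_\nu\sqrt N$.

The $X_S$ are independent and stochastically at least as large as under the null. Hence, with probability at least $1-\alpha/4$, the sets that are not heavy contribute at least $-c_1\pi_\nu\sqrt N$ to $T_\nu$.

Since $\mathbb E_0X_S\le\sqrt{2|S|}\le\tau_S$, the heavy sets contribute at least $\sum_{\text{heavy}}W_S-2e_\nu/c_2$. A heavy set has $|S|\le\|\theta_S\|^4/(4c_2^2)$, and $e_\nu\ge4c_2$. Thus $\sum_{\text{heavy}}W_S$ has mean $e_\nu$ and variance at most $2e_\nu^2/c_2$. For $c_2$ large enough, the heavy contribution is at least $e_\nu/2$ with probability at least $1-\alpha/4$.

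The test therefore rejects with probability at least $1-\alpha/2$. By Chebyshev's inequality, it also does so if $\|\theta_{S_0}\|^2>C\sqrt N$. If neither situation occurs, let $G$ be the union of $S_0$ and all heavy sets. Its energy is at most $(C+4c_1)\sqrt N$. □

**Proposition A.2.** *Let $t$ be a random nonnegative vector supported in a fixed finite set, and let $t'$ be an independent copy. Suppose that, almost surely, $\|t\|\ge r$ and every change of signs of $t$ belongs to $\mathcal F$. If*
$$\mathbb E\exp\Big(\frac1{2\varepsilon^4}\sum_\xi t_\xi^2t_\xi'^2\Big)\le2,\tag{1}$$
*then $r_\varepsilon^*(\mathcal F)\ge r$.*

**Proof.** This is the second moment method of [12]. Attach independent uniform signs to $t$. The likelihood ratio $L$ of the resulting mixture satisfies $\mathbb E_0L^2=\mathbb E\prod_\xi\cosh(t_\xi t'_\xi/\varepsilon^2)\le2$. Every test thus has total error at least $1-\frac12(\mathbb E_0L^2-1)^{1/2}\ge\frac12>\alpha$. □

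### A.2. Proof of Theorem 4.1 and Corollary 4.1

We prove that, for every $J$,
$$\tfrac14\min\{\varepsilon^2\sqrt{N_J},\Psi_J(\mathcal F)\}\le r^*_\varepsilon(\mathcal F)^2\le C\big(\varepsilon^2\sqrt{N_J}+\Psi_J(\mathcal F)\big).\tag{2}$$

*Upper bound.* Let $S_0$ consist of the layers up to $J$, and let $N=N_J$. For $n\ge1$, let $\mathcal P_n$ consist of the blocks of layer $J+n$. Its size is at most $(n+1)^{m-1}2^nN_J$. Proposition A.1 applies with $\pi_n=2^{-n}$ and $x_n=Cn$.

Since $n\le2^{J+n}$, every block not contained in $G$ satisfies $b_j^2\le C\varepsilon^2\sqrt{2^{|j|}(|j|-J)}$. Hence any $g$ with type II error above $\alpha/2$ has $\|g\|^2\le C\varepsilon^2\sqrt{N_J}+C\Psi_J(g)$. Symmetry was not used.

*Lower bound.* Let $h$ be the minimum in (2), and assume $h>0$. Choose $g\in\mathcal F$ and finitely many numbers $e_j\ge0$, indexed by blocks with $|j|>J$, such that
$$e_j\le\tfrac12\min\Big\{b_j(g)^2,\ \varepsilon^2\sqrt{2^{|j|}(|j|-J)}\Big\},\qquad\sum_je_j=h/4.$$
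Set the other $e_j$ to zero. Let $\sigma$ permute each layer uniformly and independently, and put $t_\xi^2=2^{-|j|}e_{\sigma(j)}$ on block $j$. Then $\|t\|^2=h/4$, and all changes of signs of $t$ lie in $\mathcal F$ by symmetry.

With $\mu_j=e_j\varepsilon^{-2}2^{-|j|/2}$, the exponent in (1) is $\frac12\sum_j\mu_{\sigma(j)}\mu_{\sigma'(j)}$. In layer $J+n$ we have
$$\max_j\mu_j^2\le n/4,\qquad\Big(\sum_j\mu_j\Big)^2\le\frac{N_J2^{-J-n}}{16}\le\frac{K_{J+n}2^{-n}}8.$$

A uniformly permuted vector is negatively associated [13]. In particular, the expectation of a product of nonnegative increasing functions of its separate coordinates is at most the product of their expectations. Apply this conditionally on $\sigma'$. The logarithm of the factor that layer $J+n$ contributes to (1) is then at most
$$\frac1{K_{J+n}}\sum_{j,j'}\big(e^{\mu_j\mu_{j'}/2}-1\big)\le\frac{e^{n/8}}{2K_{J+n}}\Big(\sum_j\mu_j\Big)^2\le\frac{2^{-n}e^{n/8}}{16}.$$
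These bounds sum to less than $\log2$. Proposition A.2 now gives the lower bound in (2).

*Conclusion.* Let $J^*$ be the least $J$ with $\Psi_J(\mathcal F)\le\varepsilon^2\sqrt{N_J}$. If there is none, both sides in the theorem are infinite. Otherwise the infimum is at most $2\varepsilon^2\sqrt{N_{J^*}}$. For $J^*=0$ this equals $2\varepsilon^2$. For $J^*\ge1$, apply (2) at $J^*-1$ and use $N_{J^*}\le(1+2m)N_{J^*-1}$. This proves the theorem.

The upper bound gives $r_\varepsilon^*(\mathcal W(R))\le CR\varrho_\varepsilon$. Conversely, suppose that a symmetric class has radius at most a constant times $\varrho_\varepsilon$. By the theorem, there is an $R$ such that, for each $\varepsilon$, some $J$ satisfies $\varepsilon^2\sqrt{N_J}+\Psi_J(\mathcal F)\le R^2\varrho_\varepsilon^2$. Then $J\le J(R,\varepsilon)$, and monotonicity in $J$ gives $\mathcal F\subset\mathcal W(R)$. □

### A.3. Proof of Corollary 4.2

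The class $A_\gamma^q$ is symmetric, so (2) applies. Put
$$K=\Lambda^{m-1},\qquad\omega=\gamma q-\frac{2-q}4=\frac12\Big(\frac q{q_*}-1\Big).$$
Every cut-off $J$ below is of order $\Lambda$, so $N_J\asymp K2^J$. Note also that $1/q_*=2\gamma+1/2$ and $r_\varepsilon^2=\varepsilon^{2-q_*}$.

*Case $q\ge2$.* Choose $J$ with $2^{J/q_*}\asymp\varepsilon^{-2}K^{1/2-2/q}$. Hölder's inequality in each layer gives
$$\Psi_J(A_\gamma^q)\lesssim K^{1-2/q}2^{-2\gamma J}\asymp\varepsilon^2\sqrt{N_J}.$$
For the reverse bound, give every block of layer $J+1$ the norm $K_{J+1}^{-1/q}2^{-\gamma(J+1)}$. Each block then has energy of order $\varepsilon^22^{J/2}K^{-1/2}$, so $\Psi_J\gtrsim\varepsilon^2\sqrt{N_J}$. The squared radius is of order $r_\varepsilon^2K^{1/2+q_*/4-q_*/q}$.

*Case $q_*<q\le2$.* The upper bound uses only
$$\sum_{|j|=l}b_j^q\le C2^{-\gamma ql}\qquad\text{for all }l.\tag{3}$$
Choose $J$ with $2^{J/q_*}\asymp\varepsilon^{-2}K^{-1/q}$. Since $\min(b^2,\beta^2)\le b^q\beta^{2-q}$ and $\omega>0$,
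$$\Psi_J\lesssim\varepsilon^{2-q}\sum_{n\ge1}n^{(2-q)/4}2^{-\omega(J+n)}\lesssim\varepsilon^{2-q}2^{-\omega J}\asymp\varepsilon^2\sqrt{N_J}.$$
For the reverse bound, give $k=\lceil\sqrt{K_J}\rceil$ blocks of layer $J+1$ the norm $k^{-1/q}2^{-\gamma(J+1)}$. Each has energy of order $\varepsilon^22^{J/2}$, so again $\Psi_J\gtrsim\varepsilon^2\sqrt{N_J}$. The squared radius is of order $r_\varepsilon^2K^{(1-q_*/q)/2}$.

*Case $q\le q_*$.* Put $\delta=\varepsilon(\log\Lambda)^{1/4}$ and choose $J_1$ with $2^{J_1/2}\asymp\delta^{-q_*}$. Then
$$\rho_\varepsilon^2=\delta^{2-q_*}\asymp\delta^22^{J_1/2}\asymp2^{-2\gamma J_1}.$$
Let $J=J_1-\lceil\log_2K_{J_1}\rceil$, so that $N_J\le2^{J_1+1}$ and $J_1-J\asymp\log\Lambda$. Under (3), the layers above $J_1$ carry energy $O(\rho_\varepsilon^2)$. Therefore
$$\varepsilon^2\sqrt{N_J}+\Psi_J(g)\lesssim\rho_\varepsilon^2+\sum_{J<|j|\le J_1}\min\{b_j^2,\delta^22^{|j|/2}\}.\tag{4}$$
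Each minimum is at most $\delta^{2-q_*}(2^{\gamma|j|}b_j)^{q_*}$. On $A_\gamma^q$, the last sum is thus at most $\rho_\varepsilon^2$.

For the lower bound, use one block of norm $2^{-\gamma J_1}$ in layer $J_1$, and apply (2) at $J'=J_1-\lfloor\frac12\log_2K_{J_1}\rfloor$. We have $\Psi_{J'}\gtrsim\rho_\varepsilon^2$ and $\varepsilon^2\sqrt{N_{J'}}\asymp\varepsilon^22^{J_1/2}K^{1/4}\gtrsim\rho_\varepsilon^2$. □

### A.4. Proof of Theorem 4.2

*Upper bound.* For $s\in\Sigma_\gamma$, put $a_u=\gamma/s_u$, so that $\sum_ua_u=1$. If $|j|=l$, the coordinates of $j-la$ sum to zero. Their maximum is therefore at least $\|j-la\|_\infty/m$. Since $j_us_u=\gamma l+\gamma(j_u-la_u)/a_u$, we obtain
$$\max_uj_us_u\ge\gamma l+c_0\|j-la\|_\infty,\qquad c_0=\gamma/m.$$
Let $g=\sum_n\lambda_ng_n\in\mathrm{co}_qU_\gamma$, and let $a^{(n)}$ be the vector associated with $g_n$. Then
$$b_j(g)\le2^{-\gamma l}\sum_n\lambda_n2^{-c_0\|j-la^{(n)}\|_\infty},\qquad|j|=l.\tag{5}$$
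Subadditivity of $x\mapsto x^q$ gives (3). This proves the upper bound for $q>q_*$.

For $q\le q_*$, it remains to bound the sum in (4). For $v\in\mathbb Z^m$, let $\nu_v$ be the sum of the $\lambda_n$ with $\lfloor J_1a^{(n)}\rfloor=v$, the integer part being taken coordinatewise. Then $\sum_v\nu_v^q\le1$, and hence $\sum_v\nu_v^{q_*}\le1$.

For small $\varepsilon$, every $l\in(J,J_1]$ is at least $J_1/2$. The points $lv/J_1$ are then $1/2$-separated, and (5) yields
$$b_j(g)\lesssim2^{-\gamma l}\sum_v\nu_v2^{-c_0\|j-lv/J_1\|_\infty}\lesssim2^{-\gamma l}\max_v\nu_v2^{-c_0\|j-lv/J_1\|_\infty/2}.$$
For given $v$, $l$ and $h\in\mathbb N$, at most $C(1+h)^m$ indices $j$ satisfy $\lfloor\|j-lv/J_1\|_\infty\rfloor=h$. Summing two geometric series also gives
$$\sum_{l\in\mathbb Z}\min\{\lambda^22^{-2\gamma l},\delta^22^{l/2}\}\lesssim\delta^{2-q_*}\lambda^{q_*}.$$
Apply this with $\lambda=\nu_v2^{-c_0h/2}$. The sum in (4) is at most
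$$C\delta^{2-q_*}\sum_v\nu_v^{q_*}\sum_{h\ge0}(1+h)^m2^{-c_0q_*h/2}\lesssim\rho_\varepsilon^2.$$

*Lower bound.* A function supported on block $j$, with norm at most $2^{-\gamma(|j|+m)}$, belongs to $B^s$ for $s_u=\gamma(|j|+m)/(j_u+1)$. This $s$ lies in $\Sigma_\gamma$. Hence the closure of $\mathrm{co}_qU_\gamma$ contains $2^{-\gamma m}A_\gamma^q$, and Corollary 4.2 gives the lower bound.

Finally, every convex class containing $U_\gamma$ contains $\mathrm{co}_1U_\gamma$, and $q_*\ge1$ exactly when $\gamma\le1/4$. □

### A.5. Proof of Theorem 5.1

The theorem follows from Propositions A.3 and A.4. All convex bodies and ellipsoids below are symmetric about the origin.

**Lemma A.1.** *The following hold with $C$ depending only on $m$.*

*(a) A convex body $Q$ containing the unit ball has at most $C\operatorname{vol}Q$ lattice points.*

*(b) For every ellipsoid $T$ and $w\ge1$, there is a family $\mathcal E(T,w)$ of at most $(Cw)^{m^2}$ ellipsoids $E$, each with $T\subset E\subset CwT$ and $\operatorname{vol}E\le Cw\operatorname{vol}T$. Every convex body $Q\supset T$ with $\operatorname{vol}Q\le w\operatorname{vol}T$ lies in one of them.*

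*(c) If $Q'\subset Q$ are convex bodies and $\operatorname{vol}Q\le w\operatorname{vol}Q'$, then $Q\subset CwQ'$.*

**Proof.** For (a), the unit cubes centred at the lattice points of $Q$ lie in $(1+\sqrt m/2)Q$.

For (b), a linear map reduces us to the case where $T$ is the unit ball. By John's theorem, $Q\subset AT$ for a symmetric matrix $A\succeq I$ with $\det A\le Cw$. Such matrices have norm at most $Cw$. Their set therefore has a $1$-net, in operator norm, of at most $(Cw)^{m^2}$ of its elements. If $A'$ is a net point with $\|A-A'\|\le1$, then $\|A'^{-1}A\|\le2$, so $AT\subset2A'T$. Take the ellipsoids $2A'T$.

For (c), apply (b) to the largest ellipsoid contained in $Q'$. □

**Proposition A.3.** *The upper bounds of Theorem 5.1 hold.*

**Proof.** Call $Q_l(s,V)$ *admissible* if $\mathcal N^{s,V}$ is one of the balls forming $\mathcal R$. We use Proposition A.1, with sets and packings chosen below. Suppose that the type II error exceeds $\alpha/2$ at $\theta=\sum_n\lambda_n\theta^n\in\mathrm{co}_q\mathcal R$. Put $\theta'=\theta_{G^c}$, so that
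$$\|\theta\|^2\le C\varepsilon^2\sqrt N+\|\theta'\|^2.$$
It suffices to bound the right side. Let $\beta_l$ be the supremum of $\|\theta'_Q\|$ over the admissible boxes $Q$ of level $l$. We keep the notation $\omega=\gamma q-(2-q)/4$.

*Step 1: duality.* Split each $\theta^n$ along its own nested boxes into pieces $\theta^{n,l}$ supported on $Q_l\setminus Q_{l-1}$, where $Q_{-1}=\emptyset$. Then $\|\theta^{n,l}\|\le2^{\gamma-\gamma l}$. Coordinatewise we have $|\theta'|\le\sum_{n,l}\lambda_n|\theta^{n,l}|$, and hence
$$|\theta'|\le\sum_{n,l}\min\{|\theta'|,\lambda_n|\theta^{n,l}|\}.$$
Take the inner product with $|\theta'|$ and apply the Cauchy–Schwarz inequality on each box. This gives
$$\|\theta'\|^2\lesssim\sum_l\sum_n\beta_l\min\{\beta_l,\lambda_n2^{-\gamma l}\}.\tag{6}$$
For each $l$, the inner sum is at most $\beta_l^{2-q}2^{-\gamma ql}$. It is also at most $\|\theta'\|2^{-\gamma l}$, because $\sum_n\lambda_n\le1$.

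*Step 2: scanning the boxes.* Apply Lemma A.1 with $T$ the unit ball. It gives at most $2^{C(l+1)}$ index sets, each of cardinality at most $C2^l$, such that the indices of any box of level $l$ lie in one of them. Treat each set as a packing on its own, and share the weight $2^{-l-1}$ equally among those of level $l$. We may take $x_\nu=C(l+1)$. For any choice of $S_0$, this gives
$$\beta_l\lesssim\varepsilon\,2^{l/4}(l+1)^{1/4}.\tag{7}$$

*Step 3: the case $q\le q_*$.* Take $S_0=\emptyset$ and $N=1$. Put $\delta=\varepsilon\Lambda^{1/4}$ and $\varrho=\delta^{1-q_*/2}$, which is the rate in (i). Choose $l_1\asymp\Lambda$ with $\delta2^{l_1/4}\asymp2^{-\gamma l_1}\asymp\varrho$.

The levels above $l_1$ contribute at most $C\varrho\|\theta'\|$ to (6). For $l\le l_1$, (7) gives $\beta_l\lesssim\delta2^{l/4}$, so these levels contribute at most $C\delta^{2-q}\sum_{l\le l_1}2^{-\omega l}$. This is $O(\varrho^2)$ if $q<q_*$. It is $O(\Lambda\varrho^2)$ if $q=q_*$, which proves the upper bound in (iii).

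If $q=q_*<1$, then $\gamma>1/4$, and we can instead sum over $l$ first:
$$\sum_{l\in\mathbb Z}\delta2^{l/4}\min\{\delta2^{l/4},\lambda_n2^{-\gamma l}\}\lesssim\varrho^2\lambda_n^{q_*}.$$
The levels up to $l_1$ again contribute $O(\varrho^2)$. Thus $\|\theta'\|^2\lesssim\varrho^2+\varrho\|\theta'\|$ in all cases of (i), and $\|\theta'\|\lesssim\varrho$. The bound for $\mathcal R$ itself follows by taking any $q<\min(1,q_*)$.

*Step 4: the case $q>q_*$.* An admissible box of level $l$ has half-sides at most $2^{l(1+\kappa)/m}$. Let $S_0$ be the set of indices in the ball of radius $\sqrt m\,2^{l_0(1+\kappa)/m}$, where $l_0\asymp\Lambda$. We may take $N\asymp2^{(1+\kappa)l_0}$, and $\beta_l=0$ for $l\le l_0$. Since $\omega>0$, (6) and (7) give
$$\|\theta\|^2\lesssim\varepsilon^22^{(1+\kappa)l_0/2}+\varepsilon^{2-q}\Lambda_0^{(2-q)/4}2^{-\omega l_0}\tag{8}$$
with $\Lambda_0=\Lambda$. The choice
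$$2^{l_0(\kappa+q/q_*)/2}\asymp\varepsilon^{-q}\Lambda_0^{(2-q)/4}$$
balances the two terms and gives the expression in (ii).

*Step 5: removing the logarithm.* It remains to prove (8) with $\Lambda_0=1$ for $\mathcal R_{\gamma,\eta}$. This also covers $\mathcal R^s$ with $s_2=s_m$, which lies in $\mathcal R_{\gamma,s_1/s_2}$ and has the same $\kappa$.

Put $\chi=1+(m-1)\eta=m/(1+\kappa)$. For an integer $p_0$, let $S_0=\{\xi\in\mathbb Z^m_*:|\xi|\le2^{p_0}\}$ and $N=3^m2^{mp_0}$. For $p>p_0$, consider the shell
$$\Omega_p=\{\xi\in\mathbb Z_*^m:2^{p-1}<|\xi|\le2^p\}.$$
Let $\mathcal D_p$ be a maximal $2^{-(1-\eta)p}$-separated set of unit vectors. For $e\in\mathcal D_p$, let $T_{p,e}$ be the ellipsoid with semi-axis $2^p$ along $e$ and all other semi-axes equal to $2^{\eta p}$. Its volume is of order $2^{\chi p}$.

Suppose that an admissible box $Q$ of level $l$ contains a point $\xi\in\Omega_p$. Its longest half-side is at least $2^{p-1}/\sqrt m$. By the constraint on $s$, all its half-sides are at least $c2^{\eta p}$. Since $Q$ also contains $[-\xi,\xi]$, we have $T_{p,e}\subset C_1Q$ for the $e\in\mathcal D_p$ nearest to $\xi/|\xi|$.

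Comparing volumes gives $l\ge\chi p-h_0$ for a constant integer $h_0\ge0$. Define $l_0=\lfloor\chi p_0\rfloor-h_0$ and $n=l-l_0$. Then
$$1\le p-p_0\le n,\qquad1\le w:=\frac{\operatorname{vol}(C_1Q)}{\operatorname{vol}T_{p,e}}\le C2^n.$$

For each such pair $(l,p)$, take the sets $E\cap\Omega_p$ with $e\in\mathcal D_p$ and $E\in\mathcal E(T_{p,e},w)$. By Lemma A.1, each has at most $C2^l$ points, and each $Q\cap\Omega_p$ lies in one of them.

If sets attached to $e$ and $e'$ meet, their common point lies in $CwT_{p,e}\cap CwT_{p,e'}$ and has norm at least $2^{p-1}$. Thus $e'$ is within $Cw2^{-(1-\eta)p}$ of $\pm e$, which leaves at most $Cw^{m-1}$ choices of $e'$. Each set therefore meets at most $2^{Cn}$ others. Greedy colouring splits the sets of level $l$, over all its shells, into at most $2^{Cn}$ packings. Each packing lies in one shell and so has size at most $2^{mn}N$.

Share the weight $2^{-n}$ equally among these packings. Proposition A.1 now applies with $x_\nu=Cn$. A box of level $l_0+n$ meets at most $n$ of the shells, and a box of level at most $l_0$ meets none. Hence
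$$\beta_l=0\quad(l\le l_0),\qquad\beta_{l_0+n}^2\lesssim\varepsilon^22^{(l_0+n)/2}n^{3/2}\quad(n\ge1).$$
By (6), $\|\theta'\|^2\lesssim\varepsilon^{2-q}2^{-\omega l_0}$. Also $N\asymp2^{(1+\kappa)l_0}$, and $p_0$ can be chosen to place $l_0$ within a constant of its required value. This proves (8) with $\Lambda_0=1$. □

**Proposition A.4.** *The lower bounds of Theorem 5.1 hold.*

**Proof.** *Step 1: random boxes.* Fix a large level $l$ and a large constant $M=M(m)$. We choose $s$ and write $L_u=2^{l\gamma/s_u}$ for the half-sides of its boxes.

* For $\mathcal R^s$, use the given $s$.
* For $\mathcal R_{\gamma,\eta}$ with $\eta>0$, take $s_2=\dots=s_m=s_1/\eta$.
* For $\mathcal R_{\gamma,0}$, choose $s$, depending on $l$, so that $L_2=\dots=L_m=M$.

In each case, for large $l$,
$$L_1\ge\dots\ge L_m\ge M,\qquad\prod_uL_u=2^l,\qquad\prod_{u\ge2}\frac{L_u}{L_1}\asymp2^{-\kappa l}.$$

Let $Q=Q_l(s,V)$. A box with half-sides at least $\sqrt m$ contains at least $2^{-m}$ times its volume in lattice points, because the unit cubes centred at these points cover the concentric box of half the size. Thus $Q\cap\{\xi\cdot v_1\ge L_1/2\}$ contains at least $2^{l-2}$ lattice points.

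At most $C2^l/M$ lattice points of $Q$ lie on a given coordinate hyperplane. Indeed, their translates by $0,1,\dots,\lfloor M\rfloor$ along its normal are distinct lattice points of $2Q$, and Lemma A.1(a) applies. For $M$ large, we can therefore select, in lexicographic order,
$$S(V)\subset\mathbb Z_*^m\cap Q\cap\{\xi\cdot v_1\ge L_1/2\},\qquad|S(V)|=D:=2^{l-3}.$$

A uniform unit vector $z$ satisfies
$$\mathbb P(|z_u|\le d_u\text{ for all }u\ge2)\le C\prod_{u\ge2}d_u.\tag{9}$$
This holds because the cone joining that part of the sphere to the origin lies in $[-1,1]\times\prod_{u\ge2}[-d_u,d_u]$. Let $V$ be Haar distributed. The event $\xi\in S(V)$ requires $|\xi|\ge L_1/2$, so (9), applied to $V^{\mathsf T}\xi/|\xi|$, gives
$$\mathbb P(\xi\in S(V))\le C2^{-\kappa l}\qquad\text{for every }\xi.\tag{10}$$

*Step 2: the prior.* Let $\mu>0$ and $1\le k\le\lceil2^{\kappa l/2}\rceil$. Draw independent Haar frames $V_1,\dots,V_k$, and put $S=\bigcup_nS(V_n)$. Set $t_\xi^2=\mu\varepsilon^2\sqrt{2/D}$ on $S$ and $t_\xi=0$ elsewhere. Suppose that
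$$\mu\,k^{2/q}\varepsilon^22^{l/q_*}\le1.\tag{11}$$
Split $S$ into disjoint subsets of the $S(V_n)$. With any signs, each piece has norm at most $k^{-1/q}2^{-\gamma l}$ and is supported in $Q_l(s,V_n)$. It thus belongs to $k^{-1/q}\mathcal N^{s,V_n}$. The signal lies in $\mathrm{co}_q\mathcal R$, and in $\mathcal R$ if $k=1$.

By (10), $\mathbb E(kD-|S|)\le Ck^2D2^{-\kappa l}$. Hence $|S|\ge kD/2$ with probability tending to one as $l\to\infty$. On this event,
$$\|t\|^2\ge\tfrac14k\mu\varepsilon^22^{l/2}.\tag{12}$$
We condition the prior on an event $\Gamma$ that implies (12) and has probability tending to one. Until Step 4, $\Gamma$ is simply $\{|S|\ge kD/2\}$.

Let $S'=\bigcup_nS(V_n')$ be an independent copy of $S$. With $V$ a further independent Haar frame, put $X=|S(V)\cap S'|/D\in[0,1]$. The exponent in (1) is $\mu^2|S\cap S'|/D$, and $|S\cap S'|\le\sum_n|S(V_n)\cap S'|$. The left side of (1) is therefore at most
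$$\mathbb P(\Gamma)^{-2}\sup_{S'\in\Gamma}\big(\mathbb E[e^{\mu^2X}\mid S']\big)^k.\tag{13}$$
By (10), $\mathbb E[X\mid S']\le Ck2^{-\kappa l}$.

*Step 3: two choices of parameters.* Since $e^{\mu^2X}\le1+(e^{\mu^2}-1)X$, the bound (13) is at most
$$(1+o(1))\exp\big(Ck^22^{-\kappa l}(e^{\mu^2}-1)\big).$$
For a small constant $c$ and large $l$, this is at most $2$ under either choice below. In each case, let $l$ be the largest level satisfying (11). Then $l\asymp\Lambda$, and the left side of (11) is of order one.

* Take $k=1$ and $\mu^2=cl$. Then $2^{l/q_*}\asymp\varepsilon^{-2}\Lambda^{-1/2}$, and the right side of (12) is of order $(\varepsilon^4\Lambda)^{2\gamma/(1+4\gamma)}$. Proposition A.2 gives the lower bounds in (i) and (iii).
* Take $k=\lceil2^{\kappa l/2}\rceil$ and $\mu^2=c$. Then $2^{l(\kappa+q/q_*)/2}\asymp\varepsilon^{-q}$, and the right side of (12) is of order $\varepsilon^{2-2q\vartheta}$. This gives (ii) with $\Lambda_0=1$.

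*Step 4: the additional logarithm.* Let $\mathcal R=\mathcal R^s$ with $s_2<s_m$. Then $m\ge3$, and $L_m/L_2=2^{-c_3l}$ for a constant $c_3>0$. Take
$$k=\lceil2^{\kappa l/2}/\sqrt l\,\rceil,\qquad\mu^2=cl\ \ (c\le1),\qquad\tau=l^{-3}.$$
Put $X_n=|S(V)\cap S(V_n')|/D$, so that $X\le\sum_nX_n$.

We first bound $\mathbb P(X_n>\tau)$. Let $Q$ and $Q'$ be the boxes of $V$ and $V_n'=(v_1',\dots,v_m')$. If $X_n>\tau$, Lemma A.1(a) gives $\operatorname{vol}(Q\cap Q')\gtrsim\tau\operatorname{vol}Q$. Part (c) then gives $Q\subset C\tau^{-1}Q'$. In particular,
$$|v_1\cdot v_u'|\le\frac{CL_u}{\tau L_1}\quad(u\ge2),\qquad|v_2\cdot v_m'|\le\frac{CL_m}{\tau L_2}.$$
By (9), the first group of conditions has probability at most $C\tau^{1-m}2^{-\kappa l}$. For large $l$, it forces the projection of $v_m'$ onto $v_1^\perp$ to have norm at least $1/2$. Given $v_1$ and $V_n'$, the vector $v_2$ is uniform on the unit sphere of $v_1^\perp$, a space of dimension at least two. The last condition thus has conditional probability at most $C\tau^{-1}2^{-c_3l}$. Hence
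$$\mathbb P(X_n>\tau)\le Cl^{3m}2^{-(\kappa+c_3)l}.$$

Next consider the small overlaps. Given $V$, the $X_n$ are independent, with means at most $C2^{-\kappa l}$. Using $e^x\le1+2x$ on $[0,1]$, we get, for large $l$,
$$\mathbb E\exp\Big(\tau^{-1}\sum_nX_n1_{\{X_n\le\tau\}}\Big)\le\exp(Ckl^32^{-\kappa l})\le2.$$
Markov's inequality and a union bound now give
$$\mathbb P(X>1/l)\le\pi_0:=Ckl^{3m}2^{-(\kappa+c_3)l}+2e^{-l^2}.$$

Add to $\Gamma$ the requirement $\mathbb P(X>1/l\mid S')\le l\pi_0$. By Markov's inequality, this removes probability at most $1/l$. For $S'\in\Gamma$, splitting according to whether $X\le1/l$ yields
$$k\big(\mathbb E[e^{\mu^2X}\mid S']-1\big)\le C\mu^2k^22^{-\kappa l}+kle^{cl}\pi_0\le Cc+o(1),$$
provided that $c<c_3\log2$. For $c$ small enough, (13) is again at most $2$.

Let $l$ be the largest level satisfying (11). Then $2^{l(\kappa+q/q_*)/2}\asymp\varepsilon^{-q}\Lambda^{(2-q)/4}$, and the right side of (12) is of order
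$$\varepsilon^22^{(1+\kappa)l/2}\asymp\varepsilon^{2-2q\vartheta}\Lambda^{(2-q)\vartheta/2}.$$
Proposition A.2 gives (ii) with $\Lambda_0=\Lambda$. □
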